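# Input design for midpoint projection: when can Gaussian white noise be beaten?

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how the input determines the asymptotic bias of the midpoint-projection estimator of a finite impulse response, observed in Gaussian noise through a uniform quantizer. We compare all stationary ergodic inputs with a given power bound and uniformly positive definite correlation matrices, over systems of all orders. Gaussian white noise minimizes the worst-case bias at every system gain. Nevertheless, a single i.i.d. input has strictly smaller bias for every system whose noiseless output has a standard deviation of at least a critical value, between 0.31 and 0.32 quantization steps. We characterize this value and prove that it cannot be lowered. Finally, we give an explicit input, derived from the Hann window, that beats Gaussian white noise from 0.356 steps on. It makes the estimator consistent as soon as one tap contributes a standard deviation of $1/\sqrt3$ steps. Among the inputs that are no worse than Gaussian white noise at large gains, this last constant is optimal and no other input attains it.**

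***Index Terms*— System identification, quantization, input design, least squares.**

## I. Introduction

A quantized measurement only reveals an interval that contains the signal. The simplest way to identify a linear system from such data is to replace every interval by its midpoint and apply least squares. Risuleo, Bottegal, and Hjalmarsson [1] showed that this *midpoint projection* maximizes a variational bound on the likelihood. They also found that it is asymptotically biased. For a uniform quantizer and Gaussian white input and noise, the relative bias is given by a theta function, and it can be compensated when the noise variance is known. For other inputs, they gave a series for the bias.

The input, however, is often chosen by the user, and two inputs with the same spectrum can give very different biases. In this paper, we ask whether the theta-function bias can be reduced by a better input of the same power.

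Input design for quantized systems has been studied for set-membership estimation [2] and for maximizing the Fisher information [3]. Neither criterion involves the bias of least squares. The classical remedy for bias is dither. By Widrow's quantizing theorem, a signal with a suitably band-limited characteristic function has a uniform quantization error [4], [5], and band-limited dither is applied to identification in [6]. Dither must be injected at the sensor, whereas an input reaches the quantizer through the unknown system.

A second line of work concerns least squares under general output nonlinearities. Gaussian inputs preserve the direction of the impulse response, and [7] extends this property to separable inputs. The effect of the amplitude distribution on the best linear approximation is analyzed in [8]. In [9], [10], the error caused by non-Gaussian regressors is bounded in terms of their distance from normality. These works take the Gaussian limit as the reference. To our knowledge, it has not been asked whether another input can come closer to the true system for all systems at once.

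We answer this question for finite impulse response (FIR) systems of unrestricted order, Gaussian measurement noise, and the stationary ergodic inputs specified in Section II. In Section III, we show that Gaussian white noise is minimax. In Section IV, we find the exact range of gains over which it can nevertheless be beaten system by system. In Section V, we present the Hann input and prove its optimality. Section VI contains examples and Section VII the conclusions. The proofs are in the Appendix.

## II. Problem formulation

We observe the midpoints
$$\bar z_k=L\lfloor w_k/L\rfloor+L/2,\qquad w_k=U_k^Tg+\varepsilon_k,$$
where $L$ is the quantization step, $g\in\mathbf R^n$, and $[U_k]_i=u_{k-i}$. The noise $\varepsilon_k$ is zero-mean Gaussian white noise with variance $\sigma^2>0$, independent of the input. The midpoint projection is
$$\hat g=\Big(\sum_{k=1}^NU_kU_k^T\Big)^{-1}\sum_{k=1}^NU_k\bar z_k .$$
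A *system* is a vector $g$ of any finite length, and its *gain* is the Euclidean norm $\|g\|$. We write $U$ for $U_0$, with the length of $g$, and set $R_n=\mathbf E[UU^T]$.

Fix $\lambda>0$. An input is *feasible* if it is strictly stationary and ergodic, $\mathbf E[u_k^2]\le\lambda^2$, and
$$s_u:=\inf_{n}\ \min_{\|f\|=1}f^TR_nf>0 .$$
Feasible inputs may be colored, dependent, or discrete. By considering the trace of $R_n$, we see that $s_u\le\lambda^2$, with equality only if $R_n=\lambda^2I$ for all $n$.

Let $\omega_m=2\pi m/L$ and $q_m=e^{-\omega_m^2\sigma^2/2}$. The Fourier series of the sawtooth shows that the mean of $\bar z_k-w_k$ given $U_k^Tg=x$ is
$$d(x)=\sum_{m\ge1}\frac{2q_m}{\omega_m}\sin(\omega_mx),\qquad |d(x)|\le L/2 .$$
By the ergodic theorem, $\hat g-g$ converges almost surely to the *bias*
$$b_u(g)=R_n^{-1}\,\mathbf E\big[U\,d(U^Tg)\big];\tag{1}$$
see [1, Theorem 18]. For Gaussian white noise of variance $\lambda^2$, this becomes [1, Theorem 14]
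$$b_G(g)=B(\lambda^2\|g\|^2)\,g,\qquad B(v)=2\sum_{m\ge1}e^{-\omega_m^2(v+\sigma^2)/2}.\tag{2}$$

For $r>0$, we say that $u$ *matches* Gaussian white noise above $r$ if
$$\|b_u(g)\|\le\|b_G(g)\|\quad\text{for every system with }\|g\|\ge r .$$
If the inequality is strict for all these systems, we say that $u$ *beats* Gaussian white noise above $r$.

*Problem 1:* Find the least worst-case bias over the systems of a given gain. Determine the values of $r$ above which a feasible input can beat Gaussian white noise.

## III. The minimax input

Random projections of high-dimensional data tend to be Gaussian [11]. We use the following version of this principle.

*Lemma 2:* Let $u$ be feasible, let $g_0\in\mathbf R^p$ with $p\ge0$, and let $f\in\mathbf R^\ell$. Set
$$W=U^Tg_0+(f^TR_\ell f)^{1/2}Z,$$
where $Z$ is standard normal and independent of $u$. There are random systems $g^{(J)}$, independent of $u$ and with $\|g^{(J)}\|^2=\|g_0\|^2+\|f\|^2$, such that $X_J=U^Tg^{(J)}$ satisfies
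$$\mathbf E[X_J^2]=\mathbf E[W^2],\qquad \lim_{J\to\infty}\mathbf E[X_Jd(X_J)]=\mathbf E[Wd(W)].$$

*Proof:* See Appendix A.

It follows that the theta function in (2) is a lower bound for every input.

*Theorem 3:* For every feasible input and every $r>0$,
$$\sup_{\|g\|=r}\|b_u(g)\|\ \ge\ rB(s_ur^2)\ \ge\ rB(\lambda^2r^2),$$
where the supremum is over systems of all orders. Hence, Gaussian white noise is minimax at every gain, and any input that is minimax at some gain has $R_n=\lambda^2I$ for all $n$.

*Proof:* See Appendix B.

*Remark 4:* It is essential that the order is unrestricted. Consider the symmetric i.i.d. input that has magnitude $\lambda/\sqrt p$ with probability $p$ and is zero otherwise. By (1), its bias is at most $L\sqrt{np}/(2\lambda)$. For a fixed order, the bias can thus be made arbitrarily small at the price of a large crest factor.

## IV. The critical gain

The supremum in Theorem 3 need not be attained, so the theorem leaves room for an input that is better for every individual system. Whether such an input exists is decided by an inflection point of $vB(v)$.

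*Lemma 5:* The second derivative of $vB(v)$ has exactly one zero $v_\star$ with $3.8\le\omega_1^2v_\star\le4$. The *critical gain* $r_\star=\sqrt{v_\star}/\lambda$ satisfies
$$0.31\,L<\lambda r_\star<L/\pi .$$

*Proof:* See Appendix C.

*Theorem 6:*

(a) If $r<r_\star$, the only feasible input that matches Gaussian white noise above $r$ is Gaussian white noise of variance $\lambda^2$.

(b) There is a symmetric i.i.d. input of variance $\lambda^2$, whose distribution does not depend on $L$ or $\sigma$, that beats Gaussian white noise above $r_\star$.

*Proof:* See Appendices D–F.

Together with Theorem 3, this solves Problem 1. In particular, Gaussian white noise is the only feasible input that is minimax at all gains in $[r,\infty)$ if and only if $r<r_\star$.

*Remark 7:* A conservation law explains why some gains must be excluded. Suppose that $R_n=\lambda^2I$, that $\|\bar g\|=1$, and that $U^T\bar g$ has a density. Integrating (1) termwise and using the Riemann–Lebesgue lemma, we find
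$$\int_0^\infty\bar g^Tb_u(t\bar g)\,\mathrm dt=\frac1{\lambda^2}\sum_{m\ge1}\frac{2q_m}{\omega_m^2}.$$
The right-hand side does not depend on the input. Such inputs can only move the radial bias from one gain to another.

## V. The Hann input

The input in Theorem 6(b) is a small perturbation of Gaussian white noise. By giving up a little in the range of gains, we can remove the bias completely for many systems.

We define the *Hann input* as the i.i.d. sequence with density
$$\mathrm p(x)=\frac{6\sqrt3\,\lambda^5}{\pi^2}\;\frac{\sin^2\!\big(\pi x/(\sqrt3\lambda)\big)}{x^2(x^2-3\lambda^2)^2}.$$
Up to normalization, this is the squared modulus of the Fourier transform of the Hann window $1-\cos(\sqrt3\lambda t)$, $0\le\sqrt3\lambda t\le2\pi$. The characteristic function is therefore the normalized autocorrelation of the window. With $\theta=\sqrt3\lambda|t|$, it is
$$\varphi_H(t)=\frac{(2\pi-\theta)(2+\cos\theta)+3\sin\theta}{6\pi}\tag{3}$$
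for $\theta\le2\pi$, and zero otherwise. Expanding (3) shows that the variance is $\lambda^2$ and the fourth moment is $3\lambda^4$.

*Theorem 8:*

(a) With the Hann input, $\hat g\to g$ almost surely whenever $\lambda\max_i|g_i|\ge L/\sqrt3$. This remains true for any integrable i.i.d. noise independent of the input.

(b) The Hann input beats Gaussian white noise above $r=\sqrt5L/(2\pi\lambda)\approx0.356\,L/\lambda$.

*Proof:* See Appendix G.

Part (a) is an instance of the mechanism in [4], [5], and every band-limited density gives such a statement with some constant. Part (b) shows that this particular density also improves on Gaussian white noise for systems that have sufficient gain but no large tap. Among the inputs with both properties, the Hann input has the best constant.

*Theorem 9:* Let $u$ be a feasible input that matches Gaussian white noise above some $r$. Suppose that, for some $a>0$, $b_u(g)=0$ for every system with $\max_i|g_i|\ge a$. Then $\lambda a\ge L/\sqrt3$, and equality is possible only if $u$ is the Hann input.

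*Proof:* See Appendix H.

Independence of the input samples is a conclusion of Theorems 6(a) and 9, not an assumption.

## VI. Examples

We consider the two systems of [1, Sections VIII-A and VIII-B]:

- System 1: $g=[1,\ 0.7]^T$, $\lambda^2=1$, $\sigma^2=0.5$, $L=2.3$.
- System 2: $g=[1,\ 0.3,\ 0.7]^T$, $\lambda^2=2.1$, $\sigma^2=0.7$, $L=3.3$.

The table gives the squared norm of the bias, evaluated from (1), for three symmetric i.i.d. inputs of equal power.

| System | Binary | Gaussian | Hann |
|---|---|---|---|
| 1 | $9.8\cdot10^{-3}$ | $2.1\cdot10^{-6}$ | $3.9\cdot10^{-7}$ |
| 2 | $1.7\cdot10^{-2}$ | $3.0\cdot10^{-6}$ | $4.6\cdot10^{-7}$ |

The Gaussian values agree with [1]. The Hann input lowers the error floor by a factor of more than five. By Theorem 8(a), it removes the floor if $\lambda^2$ is raised to $1.77$ and $3.63$, respectively. With Gaussian white noise, the floor is positive at every power.

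## VII. Conclusions

Among feasible inputs and over FIR systems of all orders, Gaussian white noise minimizes the worst-case bias of the midpoint projection. It can be beaten for all systems of gain at least $r$ exactly when $r\ge r_\star$. If one tap is large enough, the Hann input gives consistency without bias compensation or a noise model. Our results concern the asymptotic bias for a uniform quantizer without saturation. We have not studied the effect of the input distribution on the variance.

## Appendix

Rescaling $u$ by $1/\lambda$ and $w$ by $2\pi/L$, we assume that $\lambda=1$ and $L=2\pi$, so that $\omega_m=m$. Sums over $m$ start at $1$ unless otherwise indicated. We write $p_m=p_m(v)=e^{-m^2(v+\sigma^2)/2}$, so that $B(v)=2\sum p_m$, and we define
$$P_\nu(v)=\sum_mp_m\,m^{\nu-2}(\nu-m^2v),\qquad
\mathcal L_vh(t)=\sum_mp_m\Big[\frac tm h'(mt)-v\,h(mt)\Big].$$

### A. Proof of Lemma 2

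Let $K=J\ell$, and let $\xi_{ij}$ be independent random signs for $0\le i<\ell$, $0\le j<J$. The system $g^{(J)}$ starts with $g_0$, contains the block $\xi_{ij}f/\sqrt K$ right after position $p+i(K+1)+j\ell$, and is zero elsewhere. The blocks are disjoint, so the norm is as claimed. With $Y_k=\sum_{l=1}^{\ell}f_lu_{-p-k-l}$, we have
$$X_J=U^Tg_0+K^{-1/2}\sum_{i,j}\xi_{ij}Y_{iK+i+j\ell},$$
which gives the second moment.

By the ergodic theorem, $J^{-1}\sum_jY_{i+j\ell}^2$ converges in $L^1$ to a limit $A_i$ that is invariant under time shifts by $\ell$. Since $\ell$ divides $K$, the shifted average $J^{-1}\sum_jY^2_{iK+i+j\ell}$ has the same $L^1$ distance from $A_i$. By ergodicity,
$$\ell^{-1}\sum_iA_i=\lim K^{-1}\sum_{0\le k<K}Y_k^2=f^TR_\ell f .$$
Moreover, $\max_{i,j}Y_{iK+i+j\ell}^2/K\to0$ in probability, because $K\,\mathbf P\{Y_0^2>\eta K\}\to0$ for each $\eta>0$. Hence
$$\prod_{i,j}\cos\big(tY_{iK+i+j\ell}/\sqrt K\big)\to e^{-t^2f^TR_\ell f/2}$$
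in probability. Conditioning on $u$ in the characteristic function, we see that $X_J\to W$ in distribution. The second moments are bounded and $x\,d(x)$ is continuous with linear growth, so the expectations converge. ■

### B. Proof of Theorem 3

Write $s=s_u$, and let $M$ be the supremum, which we may assume finite. Fix $\eta>0$ and a system with $\|g\|=r$, and set $X=U^Tg$. Let $P$ project onto the eigenspaces of $R_n$ with eigenvalues at most $s+\eta$. Since $R_n\succeq sI$, we have $(I-P)R_n\preceq(1+s/\eta)(R_n-sI)$. Using (1) and $|d|\le\pi$,
$$\begin{aligned}\mathbf E[Xd(X)]&=(R_nPg)^Tb_u(g)+\mathbf E\big[U^T(I-P)g\;d(X)\big]\\&\le(s+\eta)rM+\pi\sqrt{(1+s/\eta)(\mathbf E[X^2]-sr^2)}.\end{aligned}$$
Apply this to the systems of Lemma 2, with $p=0$ and $\|f\|=r$, and average using Jensen's inequality. With $V=f^TR_\ell f$, we have $\mathbf E[Wd(W)]=VB(V)$ by (2). Therefore
$$VB(V)\le(s+\eta)rM+\pi\sqrt{(1+s/\eta)(V-sr^2)}.$$
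Choose $f$ so that $V\to sr^2$, and then let $\eta\to0$. This gives $M\ge rB(sr^2)$. The remaining claims follow because $B$ is strictly decreasing. ■

### C. Proof of Lemma 5

Differentiation gives $(vB)''=-P_4/2$, and
$$\frac{P_4(v)}{p_1(v)}=4-v-\sum_{m\ge2}\gamma_m,\qquad\gamma_m=m^2(m^2v-4)\frac{p_m}{p_1}.$$
For $3.8\le v\le4$, the $\gamma_m$ with $m\ge2$ are positive and
$$\sum_{m\ge2}(m^2-1)\gamma_m\le\sum_{m\ge2}4m^2(m^2-1)^2e^{-1.9(m^2-1)}<\frac12.\tag{4}$$
Indeed, the first term is below $0.482$ and the others sum to less than $0.001$. So $P_4/p_1$ exceeds $0.2-1/6>0$ at $v=3.8$ and is negative at $v=4$. Since $\gamma_m'\ge-(m^2-1)\gamma_m/2$, its derivative is at most $-3/4$. Hence there is a unique zero $v_\star\in(3.8,4)$, with
$$P_4>0\ \text{ on }[3.8,v_\star),\qquad P_4\le0\ \text{ on }[v_\star,4].\tag{5}$$
Finally, $\sqrt{3.8}/(2\pi)>0.31$. ■

### D. Proof of Theorem 6(a)

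*Step 1: a differential inequality.* In this step, we only assume that $u$ matches Gaussian white noise above some $r$. By Theorem 3, $R_n=I$ for all $n$. Fix a unit vector $\bar g$ and let
$$X=U^T\bar g,\qquad h(t)=1-e^{t^2/2}\,\mathbf E[\cos tX].$$
Then $|h(t)|\le2e^{t^2/2}$ and $|h'(t)|\le(1+|t|)e^{t^2/2}$.

Let $v\ge\max(r^2,t^2)$. Every system with $\|g\|^2=v$ satisfies
$$\mathbf E[U^Tg\;d(U^Tg)]=g^Tb_u(g)\le vB(v).$$
By Lemma 2, $\mathbf E[Wd(W)]\le vB(v)$ for $W=tX+\sqrt{v-t^2}\,Z$. Differentiating $\mathbf E[\cos\omega W]=e^{-\omega^2v/2}(1-h(\omega t))$ at $\omega=m$, we find that $\mathbf E[Wd(W)]=vB(v)+2\mathcal L_vh(t)$. Thus
$$\mathcal L_vh(t)\le0\qquad\text{for }v\ge\max(r^2,t^2).\tag{6}$$
Dividing by $vp_1$ and letting $v\to\infty$ gives $h\ge0$. Equivalently, for every system,
$$\mathbf E[\cos U^Tg]\le e^{-\|g\|^2/2}.\tag{7}$$

*Step 2: $h$ vanishes to infinite order.* Now let $r^2<v_\star$, and define
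$$\nu=\sup\Big\{a:\int_0^1h(t)\,t^{-a-1}\,\mathrm dt<\infty\Big\}.$$
Since $\mathbf E[\cos tX]\ge1-t^2/2$, we have $h(t)=O(t^4)$, and so $\nu\ge4$. Suppose that $\nu<\infty$. We use a weight in the spirit of the method of Pólya peaks [12]. For $0<\eta<1$ and $\tau>0$, set
$$\rho(t)=\frac1{t^{\nu+\eta}+\tau t^{\nu-\eta}},\qquad I_m=\int_0^1h(mt)\rho(t)\,\frac{\mathrm dt}t .$$
By the definition of $\nu$, $I_1$ is finite and tends to infinity as $\tau\to0$. The ratio $\rho(t/m)/\rho(t)$ lies between $m^{\nu-\eta}$ and $m^{\nu+\eta}$, and $\rho\le1$ on $[1,\infty)$. A change of variables gives
$$m^{\nu-\eta}I_1\le I_m\le m^{\nu+\eta}\big(I_1+2me^{m^2/2}\big).\tag{8}$$

Fix $v\ge\max(r^2,2)$, so that all series below converge, and let $A(t)=\sum p_mm^{-2}h(mt)\ge0$. On $(0,1]$, (6) reads
$$tA'(t)\le v\sum_mp_mh(mt).$$
Multiply by $\rho(t)/t$ and integrate by parts. The boundary term at $1$ is nonnegative. The other boundary term vanishes along a sequence tending to $0$, because $\int_0^1A\rho\,\mathrm dt/t<\infty$ by (8). Since $-t\rho'\ge(\nu-\eta)\rho$, we obtain
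$$(\nu-\eta)\sum_mp_mm^{-2}I_m\le v\sum_mp_mI_m .$$
Insert (8), divide by $I_1$, and let first $\tau\to0$ and then $\eta\to0$. We conclude that $P_\nu(v)\le0$.

Choose $v_1\in[\max(r^2,3.8),v_\star)$ and take $v=\nu v_1/4\ge v_1$. For $m\ge2$, the numbers $\zeta_m=m^4e^{-(m^2-1)v_1/2}$ are less than $1$, so $\zeta_m^{\nu/4}\le\zeta_m$. By (5),
$$\frac{P_\nu(v)}{p_1(v)}=\frac\nu4\Big[4-v_1-\sum_{m\ge2}\frac{m^2v_1-4}{m^2}\,\frac{q_m}{q_1}\,\zeta_m^{\nu/4}\Big]\ge\frac\nu4\,\frac{P_4(v_1)}{p_1(v_1)}>0 .$$
This contradiction shows that $\nu=\infty$. In particular, $\liminf_{t\downarrow0}h(t)/t^{2j}=0$ for every $j$.

*Step 3: Gaussianity.* Suppose that $X$ and $Z$ have the same even moments of order less than $2j$. Let
$$T_j(x)=(-1)^j\Big[\cos x-\sum_{0\le i<j}\frac{(-1)^ix^{2i}}{(2i)!}\Big].$$
Then $0\le T_j(x)\le x^{2j}/(2j)!$, and $T_j(tx)/t^{2j}\to x^{2j}/(2j)!$ as $t\to0$. Furthermore,
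$$\big|\mathbf E[T_j(tX)]-\mathbf E[T_j(tZ)]\big|\le h(t).$$
Divide by $t^{2j}$ and let $t\to0$ along a sequence with $h(t)/t^{2j}\to0$. Fatou's lemma gives $\mathbf E[X^{2j}]<\infty$, and dominated convergence then gives $\mathbf E[X^{2j}]=\mathbf E[Z^{2j}]$.

Let $\xi$ be a random sign independent of $u$. By induction, $\xi X$ has the moments of $Z$, so it is standard normal. Since $\bar g$ was arbitrary, $\xi u$ is Gaussian white noise. The law of $u$ is shift-invariant and is at most twice the law of $\xi u$. An invariant probability that is absolutely continuous with respect to an ergodic one coincides with it. Hence $u$ is Gaussian white noise. ■

### E. A comparison lemma

*Lemma 10:* Let $u$ be a symmetric i.i.d. input with unit variance and characteristic function $\varphi(t)=e^{-t^2/2}(1-h(t))$, where $0\le h\le1$. Suppose that, for some $v_0>0$ and all $t>0$,
$$2th'(1-h)+h'^2<\max(v_0,t^2)\,h(2-h).\tag{9}$$
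Then $u$ beats Gaussian white noise above $\sqrt{v_0}$.

*Proof:* Let $\Phi(x)=\prod_i\varphi(x_i)$. By (1),
$$b_u(g)=-\sum_m\frac{2q_m}m(\nabla\Phi)(mg).\tag{10}$$
By (2) and the triangle inequality, it suffices to show that $e^v\|\nabla\Phi(x)\|^2<v$ when $v=\|x\|^2\ge v_0$.

Set $A_i=(1-h(x_i))^2$ and $D_i=e^{x_i^2}\varphi'(x_i)^2$. By (9), $D_i\le x_i^2A_i+v(1-A_i)$, with strict inequality if $x_i\ne0$. Hence
$$e^v\|\nabla\Phi(x)\|^2=\sum_iD_i\prod_{j\ne i}A_j\le v\Big[\prod_jA_j+\sum_i(1-A_i)\prod_{j\ne i}A_j\Big].$$
The bracket is the probability of at most one failure in independent trials with success probabilities $A_i$, so it is at most $1$. If the left-hand side is zero, we are done. Otherwise, a term with $x_i\ne0$ is positive, and the inequality is strict. ■

### F. Proof of Theorem 6(b)

Let $y=1-e^{-t^2}$ and $\chi=y^2+\alpha y^3$, and define
$$\varphi(t)=e^{-t^2/2}\big(1-\eta\chi(t)\big).$$
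We choose first $\alpha>0$ and then $\eta>0$ small. All constants below are independent of $\sigma$, $n$, and $g$.

Let $N_j$ be the centered normal density of variance $j$. Then $\varphi$ is the Fourier transform of
$$(1-\eta-\eta\alpha)N_1+\eta\big[(2+3\alpha)N_3-(1+3\alpha)N_5+\alpha N_7\big].$$
The bracket is positive outside a compact set, so this is a probability density for small $\eta$. Its variance is $1$, because $\chi(t)=O(t^4)$.

*Gains with $\|g\|^2\ge4$.* Let $\mu(t)=\min(t^6,1)$. For $\alpha=0$,
$$4\chi-t\chi'=4y\big(1-(1+t^2)e^{-t^2}\big),$$
which is at least a positive multiple of $\mu$. The functions $y^3$, $t(y^3)'$, and $\chi'^2$ are $O(\mu)$. For small $\alpha$ and $\eta$, we therefore have $\eta\chi\le1/2$ and
$$\eta\chi'^2<2(1-\eta\chi)(4\chi-t\chi'),\qquad t>0 .$$
This implies (9) for $h=\eta\chi$ and $v_0=4$, and Lemma 10 applies.

*Gains with $v=\|g\|^2\in[v_\star,4]$.* Write $y^2=t^4\kappa(t^2)$, where $\kappa(x)=\big(\int_0^1e^{-xs}\mathrm ds\big)^2$ is positive and convex, with $\kappa'<0$. Then
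$$\mathcal L_v(y^2)(t)=t^4\sum_mp_mm^2\big[(4-m^2v)\kappa(m^2t^2)+2m^2t^2\kappa'(m^2t^2)\big].$$
We discard the negative terms containing $\kappa'(m^2t^2)$ for $m\ge2$. By convexity, $\kappa(m^2t^2)\ge\kappa(t^2)-(m^2-1)t^2|\kappa'(t^2)|$. For $|t|\le2$, (4) and (5) give
$$\mathcal L_v(y^2)(t)\le t^4\kappa(t^2)P_4(v)+p_1t^6|\kappa'(t^2)|\Big[\sum_{m\ge2}(m^2-1)\gamma_m-2\Big]\le-\frac32|\kappa'(4)|\,p_1t^6 .$$
Also $|\mathcal L_v(y^3)(t)|\le Cp_1t^6$, since $p_m\le p_1e^{-1.9(m^2-1)}$. For small $\alpha$, there is thus a constant $c_0>0$ such that
$$\mathcal L_v\chi(t)\le-c_0\,p_1t^6,\qquad|t|\le2.\tag{11}$$

Let $\Pi(x)=\prod_i(1-\eta\chi(x_i))$. By (10),
$$\Delta:=b_u(g)-b_G(g)=2\sum_mp_m\Big[\big(\Pi(mg)-1\big)g-\frac1m(\nabla\Pi)(mg)\Big].$$
Set $\Sigma=\sum_ig_i^6$ and $J_m=\eta\sum_i\chi(mg_i)$. We have $\chi(t)\le Ct^4$, $|\chi'(t)|\le C|t|^3$, and $\sum_ig_i^4\le2\sqrt\Sigma$. Hence
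$$J_m\le C\eta m^4\sqrt\Sigma,\qquad\|(\nabla\Pi)(mg)\|\le C\eta m^3\sqrt\Sigma .$$
Any product of some of the factors of $\Pi(mg)$ lies in $[1-J_m,1]$, and $|\Pi(mg)-1+J_m|\le J_m^2$. Summing over $m$, we get
$$\|\Delta\|\le C\eta p_1\sqrt\Sigma,\qquad g^T\Delta\le2\eta\sum_i\mathcal L_v\chi(g_i)+C\eta^2p_1\Sigma .$$
By (11), $g^T\Delta\le-c_0\eta p_1\Sigma$ for small $\eta$. Since $B(v)\ge2p_1$,
$$\|b_u(g)\|^2-\|b_G(g)\|^2=2B(v)g^T\Delta+\|\Delta\|^2\le(-4c_0\eta+C^2\eta^2)\,p_1^2\Sigma,$$
which is negative for small $\eta$. ■

### G. Proof of Theorem 8

Let $T=2\pi/\sqrt3$.

*Part (a).* Both $\varphi_H$ and $\varphi_H'$ vanish for $|t|\ge T$. If some $|g_i|\ge T$, then $\Phi(x)=\prod_i\varphi_H(x_i)$ satisfies $(\nabla\Phi)(mg)=0$ for all integers $m\ne0$. By symmetry, this also holds for $m=0$. By independence of the noise, $\mathbf E[Ue^{\mathrm imw_0}]=0$ for all integers $m$.

These are the Fourier coefficients of the finite vector measure $A\mapsto\mathbf E[U\,\mathbf 1_A(w_0\bmod2\pi)]$, which is therefore zero. The error $\bar z_0-w_0$ is a bounded function of $w_0\bmod2\pi$, so $\mathbf E[U(\bar z_0-w_0)]=0$. Since also $\mathbf E[U\varepsilon_0]=0$, the ergodic theorem gives consistency.

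*Part (b).* We verify the hypotheses of Lemma 10 for $h=1-e^{t^2/2}\varphi_H$ and $v_0=5$. The autocorrelation $\varphi_H$ is nonnegative, so $h\le1$. For $t\ge T$, we have $h=1$ and $h'=0$, and (9) holds. Let now $0<t<T$, $\theta=\sqrt3t$, and $x=\theta(2\pi-\theta)$.

*Step 1: a series with positive coefficients.* From (3),
$$h'(t)=\frac{\sqrt3}{6\pi}e^{t^2/2}S,\qquad S=2-2\cos\theta+2(\pi-\theta)\sin\theta-\frac x3(2+\cos\theta).$$
Consider the entire function $c(x)=\cos\sqrt{\pi^2-x}=\sum_jc_jx^j$, which equals $-\cos\theta$. It satisfies $4(\pi^2-x)c''-2c'+c=0$, with $c_0=-1$ and $c_1=0$. We have
$$S=2+2c+4(\pi^2-x)c'-\frac x3(2-c),\qquad \frac{\mathrm dS}{\mathrm dx}=\frac{xc'-2c-2}3 .$$
Since $S$ vanishes at $x=0$,
$$S=\sum_{j\ge4}s_jx^j,\qquad s_j=\frac{j-3}{3j}\,c_{j-1}.$$

By the differential equation, the numbers $a_j=(2\pi)^jj!\,c_j$ satisfy
$$a_{j-1}+a_{j+1}=\frac{2j-1}\pi a_j,\qquad a_2=1,\quad a_3=3/\pi .$$
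Cauchy's estimate on $|x|=j^2$ shows that $a_j\to0$. For $j\ge4$, the coefficient $(2j-1)/\pi$ exceeds $2$, so $|a_j|\ge|a_{j-1}|$ would make the moduli nondecreasing from there on. This is impossible, as two consecutive terms cannot vanish. Hence $|a_j|<|a_{j-1}|$ for $j\ge4$.

The recursion now gives $a_{j-1}/a_j>(2j-1)/\pi-1$. This bound is positive for $j\ge4$ and exceeds $\pi/2$ for $j\ge5$. Using the recursion again, $a_{j-1}/a_j>(2j-3)/\pi$ for $j\ge4$. Consequently, all $s_j$ are positive and
$$(j-3)\frac{s_{j+1}}{s_j}<\frac{j-2}{(j+1)(4j-6)}\le\frac1{24},\qquad j\ge4,$$
where the last inequality is equivalent to $(j-3)(2j-7)\ge0$. It follows that $h'>0$, that $h>0$, and that
$$4\le\frac xS\frac{\mathrm dS}{\mathrm dx}\le4+\frac x{24}.\tag{12}$$

*Step 2: monotonicity.* Let $M(t)=h'(t)/t^4$, so that $M(0)=\sqrt3/(8\pi)<0.069$. By (12),
$$-\frac{\mathrm d\log M}{\mathrm d\theta}\ge\frac4{2\pi-\theta}-\frac\theta3-\frac{\max(\pi-\theta,0)}{12}.$$
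By the arithmetic–geometric mean inequality, the right-hand side is at least $2-7\pi/12$ for $\theta\le\pi$, and at least $4/\sqrt3-2\pi/3$ for $\theta\ge\pi$. Both numbers exceed $1/6$. Thus $M'\le-\beta M$ with $\beta=\sqrt3/6$, and
$$5h-th'=-\int_0^ts^5M'(s)\,\mathrm ds\ge\frac\beta6\,t^2h'>0.\tag{13}$$

*Step 3: proof of (9).* Note that $h(2-h)=2h(1-h)+h^2$. If $t^2\ge5$, then (13) gives $h'<th$, and (9) follows.

If $t^2<5$, then (9) reads $h'^2-5h^2<2(1-h)(5h-th')$. Put $z=t/\sqrt5$. By (13), $5h^2\ge z^2h'^2$, and it suffices to show that
$$5z^2(1-z^2)M<\frac\beta3(1-h).$$
We have $h\le M(0)t^5/5\le z^5$, so $1-h\ge1-z^5\ge5z^2(1-z)$. It remains to show that $(1+z)M<\beta/3$. Since $M\le M(0)e^{-\beta t}$ and $\sqrt5\beta>0.64$,
$$(1+z)M\le0.069\,\frac{1+z}{1+0.64z}<0.085<\frac\beta3 .\qquad■$$

### H. Proof of Theorem 9

*Step 1: a moment inequality.* We use the theorem of Boas and Kac [13]: a characteristic function that vanishes for $|t|\ge a$ has the form $\int\psi(s+t)\overline{\psi(s)}\,\mathrm ds$, with $\psi\in L^2(\mathbf R)$ supported in $[0,a]$. Its use in extremal moment problems is classical; see [14].

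The corresponding density is $|\hat\psi|^2/(2\pi)$. Denote its moments by $m_j$. If $m_4<\infty$, then $\psi$ belongs to the Sobolev space $H^2(\mathbf R)$, so $\psi$ and $\psi'$ vanish at $0$ and $a$. In particular, $\psi'$ has zero mean on $[0,a]$. Wirtinger's inequality gives
$$m_4=\int|\psi''|^2\ge\Big(\frac{2\pi}a\Big)^2\int|\psi'|^2=\Big(\frac{2\pi}a\Big)^2m_2 .\tag{14}$$
In view of the boundary values, equality holds only if $\psi$ is a multiple of $1-\cos(2\pi s/a)$ on $[0,a]$.

*Step 2: the symmetrized input is band-limited.* Let $\Psi(g)=\mathbf E[\cos U^Tg]$. By Step 1 of Appendix D, $R_n=I$ and (7) holds. In particular,
$$\mathbf E\big[\cos tu_0-1+t^2u_0^2/2\big]\le t^4/8,$$
and Fatou's lemma gives $\mathbf E[u_0^4]\le3$.

Fix $g$ with $\max_i|g_i|\ge a$, and let $F(t)=\sum_mq_mm^{-2}\Psi(mtg)$. Then $F'(t)=-g^Tb_u(tg)/2=0$ for $t\ge1$. The long-run average of $t\mapsto\Psi(tg)$ is $\mathbf P\{U^Tg=0\}$, which is zero by (7). Hence $F=0$ on $[1,\infty)$. Since $q_m\le q_1$,
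$$\sup_{t\ge1}|\Psi(tg)|\le\sum_{m\ge2}m^{-2}\;\sup_{t\ge1}|\Psi(tg)| .$$
The sum is less than $1$, so $\Psi(g)=0$.

*Step 3: conclusion.* Let $\tilde u=\xi u$, where $\xi$ is an independent random sign. Its joint characteristic function is $\Psi$. Let $V=(\tilde u_1,\dots,\tilde u_n)$. By Step 2, $\mathbf E[e^{\mathrm it\tilde u_0}e^{\mathrm ix^TV}]=0$ for all $x$ and all $|t|\ge a$. By uniqueness of Fourier transforms and continuity in $t$, the conditional characteristic function of $\tilde u_0$ given $V$ almost surely vanishes for all $|t|\ge a$.

Apply (14) conditionally and take expectations. This gives
$$3\ge\mathbf E[u_0^4]\ge(2\pi/a)^2,$$
that is, $a\ge2\pi/\sqrt3$.

If $a=2\pi/\sqrt3$, then (14) is almost surely an equality. The conditional characteristic function of $\tilde u_0$ is then (3), whatever the value of $V$. Since $n$ is arbitrary, $\tilde u$ is the Hann input. As at the end of Appendix D, $u$ has the same law as $\tilde u$. ■
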